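# Projected Scaled Steepest Descent for the Linear Complementarity Problem: Beyond the Optimized Handicap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a potential reduction algorithm, based on projected scaled steepest descent, for linear complementarity problems with a sufficient matrix $M$ and a strictly feasible starting point. Suppose that, in some monotone norm, the negative part of $z\circ Mz$ is always at most $K$ times its positive part. Given $K$ but not the norm, the algorithm takes $O(\sqrt{nK})$ iterations per bit of accuracy, plus a term logarithmic in the distortion of the norm. The best $K$ never exceeds $1+4\kappa^*$, where $\kappa^*$ is the optimized handicap, and it can stay bounded while $\kappa^*$ grows like $n^{1-\epsilon}$. A variant replaces $\sqrt{nK}$ by a given bound on the worst-case speed of any one weighted central path, without knowing the weights. It has a larger additive term and solves a semidefinite program in some iterations.

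## 1. Introduction

We study the linear complementarity problem (LCP):

Find $x,y\in\mathbb R^n_+$ with $y=Mx+q$ and $x^Ty=0$,

starting from a given point $(x^0,y^0)$ of

$$S_{++}:=\{(x,y): y=Mx+q,\ x>0,\ y>0\}.$$

For positive semi-definite $M$, Kojima, Mizuno and Yoshise [7] lower the potential

$$(n+\sqrt n)\ln x^Ty-\sum_j\ln x_jy_j-n\ln n$$

by a constant at each step. From a well-centered point they thus reduce $x^Ty$ by a factor $2^t$ in $O(\sqrt n\,t)$ iterations. Todd [13, theorem 1] proved the same for the projected steepest descent direction in the symmetric scaling. Our aim is to extend Todd's theorem to matrices whose useful structure is hidden from the algorithm.

Write $\circ$ for the componentwise product, and $h^+,h^-\ge0$ for the positive and negative parts of $h$. A norm $\Phi$ is *monotone* if $|v|\le|v'|$ implies $\Phi(v)\le\Phi(v')$. For $K\ge1$, we call a monotone norm *$K$-admissible* if

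$$\Phi(h^-)\le K\,\Phi(h^+)\quad\text{for all } h=z\circ Mz,\ z\in\mathbb R^n. \tag{1.1}$$

The class $P_*(\kappa)$ consists of the matrices for which the $\ell_1$ norm is $(1+4\kappa)$-admissible, and the least such $\kappa$ is the *handicap*. We assume throughout that the handicap is finite, or equivalently [14] that $M$ is sufficient. Weighted $\ell_1$ norms correspond to row scalings of $M$. The infimum of the handicap over these scalings is the *optimized handicap* $\kappa^*$.

Kojima, Megiddo, Noma and Yoshise [5] need $O(\sqrt n(1+\kappa))$ iterations per bit of accuracy. Ma, Végh and Vladu [8] recently improved this to

$$O(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}). \tag{1.2}$$

E.-Nagy and Végh [2] obtain a running time polynomial in the input size and linear in $\kappa^*$, by calling an interior-point method inside an ellipsoid search for the scaling. As noted in [8], combining the two gives a dependence on $\sqrt{1+\kappa^*}$, with higher polynomial factors.

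In section 2 we give an algorithm that needs $O(\sqrt{nK})$ iterations per bit, plus an additive term, whenever some $K$-admissible norm exists. It is given $K$ but not the norm. Each iteration lowers the potentials belonging to all such norms simultaneously.

In section 3 we consider, for weights $d>0$, the quantity

$$\Lambda(d)^2:=\sup\Big\{\sum_j h_j^-/d_j:\ h=z\circ Mz\le d\Big\}. \tag{1.3}$$

We show that $\sqrt n+\Lambda(d)$ measures the worst-case speed of the central path with weights $d$. A variant of the algorithm, given a bound on this quantity but not $d$, needs that order of iterations per bit. The price is a larger additive term and a semidefinite program in some iterations.

Section 4 compares these measures. At their best values, the first rate is at most $O(\sqrt{n(1+\kappa^*)})$, and the second is at most a constant times the first. Examples show that the first comparison can be strict by a factor of nearly $\sqrt n$, and the second by a factor of order $\sqrt n$.

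Several ingredients have precedents. The projection is that of [6, 13], with a new scaling. Steering the products $x_jy_j$ by a moving vector is the idea of target following [4]. Reweighting when progress stalls appears in Chubanov [1] and Mądry [9], and [2] uses vectors $z\circ Mz$ as evidence against a scaling. The operator form of the handicap in section 3 is close to [8, theorem 1.1].

We count iterations in exact arithmetic. Unlike [2, 8], we do not treat initialization or rounding to an exact solution. As in [13], $e$ is the vector of ones, and $X,Y,C,S,D$ are the diagonal matrices formed from $x,y,c,s,d$. Unit vectors are written $e^j$, $\|\cdot\|$ is the Euclidean norm, and $t\ge1$.

## 2. Scaled steepest descent under caps

The algorithm has one parameter, $\Gamma\ge2\sqrt n$. Along with $(x,y)\in S_{++}$ it maintains a vector $c$ of *caps* on the products $w:=x\circ y$, with $w<c$. Initially $c^0=2w^0$. Put

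$$r:=C^{-1}w,\qquad s:=e-r,\qquad u:=r-s,\qquad g:=S^{-1}u,$$

and define the barrier

$$B(x,y,c):=-\sum_j\ln(4r_js_j). \tag{2.1}$$

It is nonnegative, and zero at the start.

We scale displacements by $\Delta x=XS\xi$, $\Delta y=YS\eta$. Then $\Delta y=M\Delta x$ becomes $\eta=\tilde M\xi$ with $\tilde M:=(YS)^{-1}MXS$, and the gradient of $B$ becomes $(u,u)$. Its projection onto the subspace $\{\eta=\tilde M\xi\}$ is

$$\xi=(I+\tilde M^T\tilde M)^{-1}(I+\tilde M^T)u,\qquad \eta=\tilde M\xi. \tag{2.2}$$

Let $\delta:=\|(\xi,\eta)\|$, so that $u^T(\xi+\eta)=\delta^2$. An iteration consists of one of three steps.

**(I)** If $\delta\ge1/8$, replace $(x,y)$ by $(x,y)-(XS\xi,YS\eta)/(20\delta)$.

**(II)** If $\delta<1/8$ and $\|g\|_1\le\Gamma$, replace $c$ by $c/(1+\theta)$, where $\theta:=1/(25\Gamma)$.

**(III)** Otherwise, let $J:=\{j:|u_j|\le1/4\}$. Set $\alpha_j=\beta_j=1$ for $j\in J$, and

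$$\alpha_j=1-\xi_j/u_j,\qquad \beta_j=1-\eta_j/u_j\qquad(j\notin J).$$

Solve

$$\alpha_j\frac{z_j}{x_j}+\beta_j\frac{(Mz)_j}{y_j}=\operatorname{sgn}u_j,\qquad j=1,\dots,n, \tag{2.3}$$

and put

$$h:=z\circ Mz,\qquad m:=\sum_{j\in J}h_j^-/c_j. \tag{2.4}$$

Let $p_j:=h_j^-/(mc_j)$ for $j\in J$ and $p_j:=0$ otherwise. Replace $c$ by $c\circ(e+p/25)$.

Thus an iteration solves at most two linear systems of order $n$. For a monotone norm $\Phi$, define

$$\psi(c):=\max\Big\{\sum_j\ln(v_j/c_j):\ v>0,\ \Phi(v)\le\Phi(c)\Big\}.$$

This is nonnegative, and it equals $n\ln\Phi(c)-\sum_j\ln c_j$ plus a constant. Our potential is

$$f_\Phi:=2\Gamma\ln\Phi(c)+\lambda\psi(c)+B(x,y,c),\qquad \lambda:=\max\{1,2\Gamma/n\}. \tag{2.5}$$

It is used only in the analysis.

**Theorem 1.** *Let $\Phi$ be any $K$-admissible norm, and suppose $\Gamma\ge2\sqrt{nK}$. Then every iteration is well defined, preserves $(x,y)\in S_{++}$ and $w<c$, and decreases $f_\Phi$ by at least $.003$. Consequently $\Phi(w^k)\le2^{-t}\Phi(w^0)$ for all $k\ge k_0$, where*

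$$k_0=O\big(\Gamma t+(1+\Gamma/n)\,\psi(w^0)\big). \tag{2.6}$$

For the $\ell_1$ norm, $\psi(w)=-\sum_j\ln(nw_j/e^Tw)$ is the usual measure of centrality. The case $K=1$ therefore recovers the iteration bound of [13], though with a smaller constant decrease.

For a general norm, define the *distortion* $\chi:=\Phi(w^0)/\min_j\Phi(w^0_je^j)$. Monotonicity gives $v_j/w_j^0\le\chi\,\Phi(v)/\Phi(w^0)$ for all $v\ge0$. Hence $\psi(w^0)\le n\ln\chi$, and we have $w^k\le2^{-t}w^0$ componentwise after

$$O\big(\Gamma(t+\ln\chi)+n\ln\chi\big) \tag{2.7}$$

iterations.

To prove the theorem we examine the three steps, using lemma 1 below. Step (I) changes only $B$, so part (a) of the lemma applies directly. Step (II) leaves $\psi$ unchanged. Since $\theta\le.02$, it lowers $2\Gamma\ln\Phi(c)$ by

$$2\Gamma\ln(1+\theta)\ge 2\Gamma\theta/1.02\ge.078. \tag{2.8}$$

By part (b), $f_\Phi$ then falls by at least $.035$.

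In step (III), $p$ is a probability vector, and part (c) with (1.1) gives

$$\Phi(c\circ p)\le\frac{\Phi(h^-)}m\le\frac{K\Phi(c)}{2\Gamma^2}\le\frac{\Phi(c)}{8n}.$$

Write $\epsilon=1/25$. Then $\ln\Phi(c)$ rises by at most $\epsilon/(8n)$, while $\sum_j\ln c_j$ rises by at least $\epsilon-\epsilon^2/2$. As $2\Gamma\le\lambda n$, the first two terms of (2.5) change by at most

$$2\lambda n\cdot\frac{\epsilon}{8n}-\lambda\Big(\epsilon-\frac{\epsilon^2}2\Big)=-.0292\lambda\le-.0292.$$

Only the terms of $B$ with $j\in J$ change, and there $3/8\le s_j\le5/8$. The $j$th term changes by

$$2\ln(1+\epsilon p_j)-\ln(1+\epsilon p_j/s_j)\le\tfrac25\epsilon p_j+\tfrac{32}9\epsilon^2p_j^2.$$

These bounds sum to at most $.0217$, so $f_\Phi$ falls by at least $.007$.

Finally, $f_\Phi\ge2\Gamma\ln\Phi(w)$ always, and the initial value of $f_\Phi$ is $2\Gamma\ln(2\Phi(w^0))+\lambda\psi(w^0)$. This yields (2.6). It remains to prove the following lemma, which involves no norm.

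**Lemma 1.** *Let $\Gamma\ge2\sqrt n$.*

*a) Step (I) preserves $(x,y)\in S_{++}$ and $w<c$, and decreases $B$ by at least $.003$.*

*b) Step (II) preserves $w<c$, and increases $B$ by at most $.043$.*

*c) In step (III), system (2.3) has a unique solution, $h\le w$, and $m>2\Gamma^2$.*

**Proof.** We use the inequality

$$-\ln(1+\tau)\le-\tau+.54\tau^2\qquad(|\tau|\le.072). \tag{2.9}$$

For (a), fix a coordinate and drop its subscript. Let $(a,b)=(\xi,\eta)/(20\delta)$ and $\varrho^2=a^2+b^2\le1/400$. The step multiplies $x$ by $1-sa$, $y$ by $1-sb$, and $s$ by $1+\tau$, where

$$\tau=r(a+b-sab),\qquad|\tau|\le1.44\,r\varrho\le.072.$$

All three factors are positive, so feasibility is preserved. By (2.9), this term of $B$ changes by at most

$$-u(a+b)+\big(\tfrac12rs+.54s^2+1.12r^2\big)\varrho^2\le-u(a+b)+1.12\varrho^2.$$

Summing over the coordinates gives $-\delta/20+1.12/400<-.003$.

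For (b), note that $r_j/s_j=1+g_j$. The step multiplies $r_j$ by $1+\theta$ and $s_j$ by $1-\theta(1+g_j)$. Since $\|e+g\|\le\sqrt n+\Gamma\le1.5\Gamma$, we have $\theta(1+g_j)\le.06$. Thus $s$ stays positive, and by (2.9) the change in $B$ is at most

$$\theta e^Tg+.54\theta^2(n+\|e+g\|^2)\le.04+1.35/625<.043.$$

For (c), observe that $\alpha_j,\beta_j\in[1/2,3/2]$. A nonzero solution of the homogeneous system would have $z\circ Mz\le0$ with a negative component, which is impossible for finite handicap. So (2.3) has a unique solution. The product of the two terms on its left is at most $1/4$. Hence $\alpha_j\beta_jh_j/w_j\le1/4$, and $h\le w$.

Let $\xi'=(XS)^{-1}z$ and $\eta'=(YS)^{-1}Mz=\tilde M\xi'$. The residual of the projection (2.2) is orthogonal to $(\xi',\eta')$:

$$\sum_j\big[(u_j-\xi_j)\xi'_j+(u_j-\eta_j)\eta'_j\big]=0.$$

By (2.3), the $j$th summand is $|g_j|$ for $j\notin J$, and $|g_j|-\xi_j\xi_j'-\eta_j\eta_j'$ for $j\in J$. Therefore

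$$\Gamma<\|g\|_1=\sum_{j\in J}(\xi_j\xi_j'+\eta_j\eta_j')\le\frac18\Big(\sum_{j\in J}(\xi_j'^2+\eta_j'^2)\Big)^{1/2}.$$

For $j\in J$ we have $s_j\ge3/8$ and $r_js_j^2\ge45/512$, so

$$\xi_j'^2+\eta_j'^2=(\xi_j'+\eta_j')^2-\frac{2h_j}{c_jr_js_j^2}\le8+23\,\frac{h_j^-}{c_j}.$$

Thus $64\Gamma^2<8n+23m\le2\Gamma^2+23m$, and $m>2\Gamma^2$. ∎

The symmetric scaling of [13] is chosen to keep $\tilde M$ positive semi-definite. Our scaling does not do so, and lemma 1 does not require it. The vector $r$ and the matrix $\tilde M$ are unchanged when the rows and columns of $M$ are positively rescaled along with $x$, $y$ and $c$. The algorithm therefore generates corresponding iterates on all rescaled versions of a problem.

If $K$ is unknown, run copies with $\Gamma=2^{i+1}\sqrt n$, $i=0,1,\dots$, and advance copy $i$ once in every $(i+1)^2$ rounds. By lemma 1 every copy is well defined. The total work is multiplied by $O(\ln^2(2K))$.

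## 3. Competing with the best weighted central path

If $\Lambda(c)^2\le2\Gamma^2$, lemma 1(c) shows that step (III) cannot occur. We now change that step so that it searches for caps with this kind of property.

For a positive diagonal matrix $T$ and $z\in\mathbb R^n$, let

$$a=Tz+T^{-1}Mz,\qquad b=Tz-T^{-1}Mz,\qquad h=z\circ Mz.$$

The map $z\mapsto a$ is invertible, by the argument in lemma 1(c). So $b=Q_Ta$, where $Q_T:=(T-T^{-1}M)(T+T^{-1}M)^{-1}$. Moreover,

$$a\circ a-b\circ b=4h,\qquad a\circ a\ge4h^+,\qquad b\circ b\ge4h^-. \tag{3.1}$$

For fixed $z$, we can choose $T$ to make $a\circ a$ arbitrarily close to $4h^+$. Indeed, take $T_{jj}^2=|(Mz)_j/z_j|$ if $h_j\ne0$, and let $T_{jj}$ tend to $0$ or $\infty$ otherwise.

Write $\|A\|_{\infty,2}:=\max\{\|Av\|:|v|\le e\}$. Then

$$\Lambda(d)^2\le\sup_T\|D^{-1/2}Q_TD^{1/2}\|_{\infty,2}^2\le n+\Lambda(d)^2. \tag{3.2}$$

The first inequality follows from this choice of $T$. For the second, $a\circ a\le d$ implies $4h\le d$, and so $\sum_jb_j^2/d_j\le n+\sum_j4h_j^-/d_j\le n+\Lambda(d)^2$.

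This explains the meaning of $\Lambda$. On the weighted central path $x\circ y=\tau d$, let dots denote derivatives with respect to $\ln\tau$, and take $T=(YX^{-1})^{1/2}$. The squared speed is

$$\|X^{-1}\dot x\|^2+\|Y^{-1}\dot y\|^2=\tfrac12\big(n+\|D^{-1/2}Q_TD^{1/2}e\|^2\big).$$

Every $T$ arises for some $q$. Replacing $M$ by $\Sigma M\Sigma$, with $\Sigma$ a diagonal matrix of signs, replaces $Q_T$ by $\Sigma Q_T\Sigma$. By (3.2), the supremum of the squared speed over all $q$, $\Sigma$ and $\tau$ lies between $\frac12(n+\Lambda(d)^2)$ and $n+\Lambda(d)^2$.

To search for good weights we use the relaxation

$$\sigma(A):=\max\{\operatorname{tr}(AZA^T):\ Z\succeq0,\ Z_{jj}=1\text{ for all }j\}. \tag{3.3}$$

Nesterov's theorem [10], applied to the positive semi-definite matrix $A^TA$, states that

$$\|A\|_{\infty,2}^2\le\sigma(A)\le\tfrac\pi2\|A\|_{\infty,2}^2. \tag{3.4}$$

For $A\neq0$ and an optimal $Z$, put

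$$p_j:=(AZA^T)_{jj}/\sigma(A),\qquad\mu_j:=(A^TAZ)_{jj}/\sigma(A). \tag{3.5}$$

Both vectors sum to one, and $p\ge0$. Problem (3.3) and its dual are strictly feasible, so there is a diagonal matrix $F\succeq A^TA$ with $(F-A^TA)Z=0$. Hence $\mu_j=F_{jj}/\sigma(A)\ge0$ as well.

The new step is as follows.

**(III′)** With $\alpha,\beta$ as in step (III), let $T_{jj}:=(\alpha_jy_j/(\beta_jx_j))^{1/2}$ and $A:=C^{-1/2}Q_TC^{1/2}$. Compute $p,\mu$ from (3.3) and (3.5). Replace each $c_j$ by $c_j\exp(1+p_j-\mu_j)$.

Comparing a row quantity with a column quantity in this way resembles matrix balancing [11]. The step is justified by the next lemma, whose proof uses the interpolation argument of Stein [12].

**Lemma 2.** *Let $\ell\in\mathbb R^n$ and $E=\operatorname{diag}(\exp(\ell_j/2))$. Then*

$$(p-\mu)^T\ell\le\ln\sigma(EAE^{-1})-\ln\sigma(A).$$

**Proof.** Write $\sigma=\sigma(A)$, $\sigma'=\sigma(EAE^{-1})$ and $Z=VV^T$. Consider the entire function

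$$\varphi(\zeta):=\operatorname{tr}\big((AV)^TE^\zeta AE^{-\zeta}V\big),$$

which is bounded on the strip $0\le\operatorname{Re}\zeta\le1$.

If $U$ is a complex matrix with unit rows, then $\operatorname{Re}(UU^*)$ is feasible in (3.3). So $\|A'U\|_F^2\le\sigma(A')$ for every real $A'$. For real $\tau$, the matrix $E^{i\tau}$ is diagonal and unitary. The Cauchy–Schwarz inequality therefore gives

$$|\varphi(i\tau)|\le\sigma,\qquad|\varphi(1+i\tau)|\le\sqrt{\sigma\sigma'}.$$

By the three-lines theorem, $\varphi(\zeta)\le\sigma(\sigma'/\sigma)^{\zeta/2}$ for real $\zeta\in[0,1]$. Equality holds at $\zeta=0$, so $\varphi'(0)\le\frac\sigma2\ln(\sigma'/\sigma)$. Direct differentiation gives $\varphi'(0)=\frac\sigma2(p-\mu)^T\ell$. ∎

Now fix any $d>0$ with $\Gamma\ge3(n+\Lambda(d)^2)^{1/2}$. Let

$$\ell_j:=\ln(c_j/d_j),\qquad\bar\ell:=e^T\ell/n,\qquad R:=\|\ell-\bar\ell e\|,$$

and use the potential

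$$f_d:=2\Gamma\bar\ell+(n+\Gamma)R^2+B(x,y,c). \tag{3.6}$$

Steps (I) and (II) leave $R$ unchanged. By lemma 1 and (2.8), each lowers $f_d$ by at least $.003$.

Consider step (III′). For the solution $z$ of (2.3) and the chosen $T$, we have $|a_j|\le(w_j/(\alpha_j\beta_j))^{1/2}\le2\sqrt{c_j}$. So $v=\frac12C^{-1/2}a$ satisfies $|v|\le e$. By (3.1) and lemma 1(c),

$$\sigma(A)\ge\|Av\|^2=\sum_j\frac{b_j^2}{4c_j}\ge m>2\Gamma^2.$$

On the other hand, $EAE^{-1}=D^{-1/2}Q_TD^{1/2}$. By (3.2) and (3.4), its relaxed value is at most $\pi\Gamma^2/18$. Since $\ln(36/\pi)>2$, lemma 2 gives $(p-\mu)^T\ell\le-2$.

The step adds $p-\mu$ to $\ell-\bar\ell e$. Hence $R^2$ changes by

$$2(p-\mu)^T\ell+\|p-\mu\|^2\le-2.$$

It adds $1$ to $\bar\ell$. No cap decreases, so $w<c$ is preserved and no $s_j$ decreases. Thus $B$ rises by at most the increase in $\sum_j\ln c_j$, which is $n$. Altogether $f_d$ changes by at most $2\Gamma-2(n+\Gamma)+n=-n$.

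Finally, $\max_j\ell_j\le\bar\ell+(R^2+1)/2$, which gives $2\Gamma\max_j\ell_j\le f_d+\Gamma$. Let $R_0$ be the initial value of $R$. Since $c^0=2w^0$ and $\ell_j^0\ge\bar\ell^0-R_0$, after $k$ iterations we have

$$\ln\frac{w_j^k}{w_j^0}\le\frac{(n+\Gamma)R_0^2-.003k}{2\Gamma}+R_0+2\qquad\text{for all }j.$$

We have proved

**Theorem 2.** *Let $d>0$ be any vector with $\Gamma\ge3(n+\Lambda(d)^2)^{1/2}$. Let $R_0$ be the Euclidean distance from the vector $(\ln(w^0_j/d_j))$ to the multiples of $e$. The algorithm with steps (I), (II) and (III′), which does not use $d$, decreases $f_d$ by at least $.003$ in every iteration. It attains $w^k\le2^{-t}w^0$ after*

$$O\big(\Gamma t+(n+\Gamma)R_0^2\big)$$

*iterations. At most $R_0^2/2$ of these require the exact solution of the semidefinite program (3.3).*

Thus the number of iterations per bit can be made proportional to the worst-case speed of the best weighted central path. We do not claim that this speed is a lower bound on the number of iterations of other methods.

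## 4. Comparison of the measures

Let $K_0$ be the infimum of those $K\ge1$ for which a $K$-admissible norm exists, and let $\Lambda_0:=\inf_d\Lambda(d)$. Then

$$\Lambda_0^2/n\ \le\ K_0\ \le\ 1+4\kappa^*\ \le\ nK_0. \tag{4.1}$$

The middle inequality holds because weighted $\ell_1$ norms are monotone. The last follows from $\Phi(v)\le\sum_j\Phi(e^j)|v_j|\le n\Phi(v)$.

For the first, take a $K$-admissible $\Phi$ and let $d$ maximize $\sum_j\ln d_j$ subject to $\Phi(d)\le1$. The optimality condition gives $\sum_jv_j/d_j\le n\Phi(v)$ for all $v\ge0$. If $h=z\circ Mz\le d$, then $\Phi(h^-)\le K$. So $\Lambda(d)^2\le nK$.

We next remove the unknown distortion from (2.7).

**Lemma 3.** *Let $M\in P_*(\kappa)$ have a $K$-admissible norm $\Phi$. Then it has a $6K$-admissible norm $\Phi'$ with*

$$\max_j\Phi'(e^j)\big/\min_j\Phi'(e^j)\le\big(256n(1+4\kappa)\big)^{n-1}.$$

**Proof.** Put $K_1=1+4\kappa$ and $\omega=16nK_1$. Order the indices so that $d_j:=\Phi(e^j)$ is nondecreasing. Cut them into consecutive blocks $I_1,I_2,\dots$ wherever $d_{j+1}>16\omega d_j$. Set $\gamma_1=1$, and define $\gamma_{i+1}$ by $\gamma_{i+1}d_{j+1}=\omega\gamma_id_j$ at the cut following $I_i$. Then $\gamma_{i+1}<\gamma_i/16$. Let

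$$\Phi'(v):=\max_i\gamma_i\Phi(v_{I_i}),$$

where $v_I$ is $v$ with its entries outside $I$ set to zero. Consecutive ratios of the numbers $\Phi'(e^j)$ lie in $[1,16\omega]$, which gives the stated bound.

The function $N(a):=\Phi'(a\circ a)^{1/2}$ is a monotone norm. Its triangle inequality follows from $(a_j+a'_j)^2\le a_j^2/\tau+a_j'^2/(1-\tau)$, optimized over $\tau\in(0,1)$.

By (3.1), $b=Q_Ta$ satisfies $\Phi(b\circ b)\le2K\Phi(a\circ a)$ and $\|b\|^2\le2K_1\|a\|^2$. Suppose $a$ is supported on $I_k$. For $i\ge k$, the first inequality gives

$$N(b_{I_i})^2\le2K\,16^{-(i-k)}N(a)^2.$$

For $i<k$, the second gives

$$N(b_{I_i})^2\le\max_{j\in I_i}\Phi'(e^j)\cdot\frac{2K_1n\,N(a)^2}{\min_{j\in I_k}\Phi'(e^j)}\le2\cdot16^{-(k-i)}N(a)^2.$$

Splitting an arbitrary $a$ into blocks and summing the geometric series, we obtain $N(Q_Ta)\le\frac53\sqrt{2K}\,N(a)$. Hence $4\Phi'(h^-)\le\Phi'(b\circ b)\le6K\Phi'(a\circ a)$. Now choose $T$ so that $a\circ a\to4h^+$. ∎

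Applying (2.7) to $\Phi'$, with $K\le25K_0/24$, we obtain

**Corollary.** *Let $M\in P_*(\kappa)$ and $\Gamma\ge5\sqrt{nK_0}$. The algorithm of section 2 attains $w^k\le2^{-t}w^0$ in $O(\Gamma(t+L_0)+nL_0)$ iterations, where*

$$L_0=n\ln(n(2+\kappa))+\ln\big(\max_jw_j^0/\min_jw_j^0\big).$$

The unscaled handicap enters only through its logarithm, which is linear in the input size for rational $M$ [2, theorem 1.2]. We close with two examples showing that the first two inequalities in (4.1) can be far from equalities.

*A bounded $K_0$ with $\kappa^*$ almost linear.* Fix $\epsilon\in(0,1/2)$ and let $\gamma=2^{-\epsilon/4}$. Index $n=2^k$ coordinates by binary strings of length $k$. Each string has two successors, obtained by deleting its first bit and appending $0$ or $1$. Let $P_0v$ and $P_1v$ list the values of $v$ at these successors, and put

$$M_1=(I-\gamma P_1)(I-\gamma P_0)^{-1}.$$

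Matrices of this form arise from discounted games [3]. The vectors $z\circ M_1z$ are exactly those of the form $h=(v-\gamma P_0v)\circ(v-\gamma P_1v)$.

If $\|v\|_\infty=1$, then $h_j\ge(1-\gamma)^2$ wherever $|v_j|=1$. Also $h\ge-e$, since the two factors differ by at most $2$. So the $\ell_\infty$ norm is $(1-\gamma)^{-2}$-admissible.

Now fix $i$ and take $v_j=\gamma^{2\rho_j}$, where $\rho_j\le k$ is the length of a shortest walk from $j$ to $i$. For $j\ne i$, such a walk must append the last $\rho_j$ bits of $i$. Hence one successor of $j$ is at distance $\rho_j-1$, and the other is at distance at least $\rho_j$. It follows that

$$0<h_i\le1,\qquad h_j\le-(1-\gamma)^2\gamma^{4k}=-(1-\gamma)^2n^{-\epsilon}\quad(j\ne i).$$

Given a weighted $\ell_p$ norm, choose $i$ of least weight. The norm can be $K$-admissible only if

$$K\ge(1-\gamma)^2n^{-\epsilon}(n-1)^{1/p}. \tag{4.2}$$

In particular, $1+\kappa^*=\Omega(n^{1-\epsilon})$.

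To rule out all weighted $\ell_p$ norms at once, let $I+M_2$ be a skew Hadamard matrix of order $n$. Thus $M_2$ is skew-symmetric, has off-diagonal entries $\pm1$, and satisfies $M_2^2=-(n-1)I$. The vector $z=e^i+M_2e^i$ gives $h_i=-(n-1)$ and $h_j=1$ for $j\ne i$. Choosing $i$ of greatest weight forces $K\ge(n-1)^{1-1/p}$.

For $M=M_1\oplus M_2$, every weighted $\ell_p$ norm, $1\le p\le\infty$, therefore has $K=\Omega(n^{1/2-\epsilon})$. Yet

$$\Phi(v^1,v^2)=\max\{\|v^1\|_\infty,\ \|v^2\|_1/n\}$$

is $(1-\gamma)^{-2}$-admissible and has $\psi(e)=0$. From a point with $w^0=e$, theorem 1 reduces $x^Ty$ by a factor $2^t$ in $O(\sqrt n\,t)$ iterations, with a constant depending on $\epsilon$. The expression in (1.2) is $\Omega(n^{3/2-\epsilon})$ here, even under the best row scaling.

*A small $\Lambda_0$ with $K_0$ linear.* There are sufficient $3\times3$ matrices with arbitrarily large optimized handicap [2, proposition 1.6]. Take one, let $K^*$ be its value of $1+4\kappa^*$, and put $n=\lceil K^*\rceil+3$. Form its direct sum with any positive semi-definite matrix of order $n-3$.

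The quantity $\Lambda_0^2$ is additive over direct sums. Applying (4.1) to the two blocks gives $\Lambda_0^2\le3K^*+n-3\le4n$, while $K_0\ge K^*/3$. Theorem 2 then allows $O(\sqrt n)$ iterations per bit, whereas $\sqrt{nK_0}$ and $\sqrt{n(1+\kappa^*)}$ are both of order $n$.
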